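\documentclass{article}

\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[small]{titlesec}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{\bf Optimal control problems with distributed binary switches and total variation costs:\\ A polynomial branch-and-bound algorithm on boxes of dimension up to seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

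\begin{document}
\maketitle

\begin{abstract}
We consider binary controls distributed over a box with integer vertices in dimension $2\le n\le 7$, in space or in space and time, whose total variation is penalized with a weight $\beta>0$. The rest of the objective may be non-convex. Its gradient must be a Lipschitz function on the box and its Taylor remainder must be quadratic in a weak norm, both with a known constant~$\Lambda$. This covers tracking problems for semilinear heat equations with H\"older data and interior control. We give a branch-and-bound algorithm that computes a globally $\varepsilon$-optimal control in function space and a safe dual bound with $\varepsilon^{-O(\kappa)}$ operations and approximate evaluations of the objective, where $\kappa$ is the volume of the box times $\lceil\Lambda/\beta\rceil^n$. For fixed data, the effort is thus polynomial in~$1/\varepsilon$. After a random linear perturbation of small fixed size, the expected number of nodes is logarithmic in~$1/\varepsilon$. For black-box objectives, large $\Lambda/\beta$, and small~$\varepsilon$, the order of the exponent is optimal. In the same black-box model, the complexity becomes exponential in a power of~$1/\varepsilon$ if the penalty is replaced by a hard bound or by the anisotropic total variation.
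\end{abstract}

\section{Introduction}

Binary controls on multi-dimensional domains decide where, and possibly when, a source is switched on or a material is placed. Arbitrarily fine patterns are usually excluded by bounding or penalizing the total variation. The methods available for such problems are essentially local. The trust-region method of Leyffer and Manns~\cite{LM22} and its extension to several dimensions~\cite{MS23} converge to stationary points. Already in the plane, no efficient algorithm is known for the discretized trust-region subproblems~\cite{MS24,BMMS26}. Dropping integrality is exact if the rest of the objective is linear~\cite{CEN06}, but in general not for tracking objectives. McCormick relaxations provide dual bounds~\cite{PM26}, which need not be close to the optimal value of the binary problem. Complete search in Hilbert spaces~\cite{HC19} branches on a number of variables that grows as the tolerance decreases.

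For a switch that depends on time only, Buchheim, Gr\"utering, and Meyer~\cite{partIII} devised a branch-and-bound algorithm in function space, based on their convex relaxations~\cite{partI,partII}. They branch by fixing the switch at a point and derive dual bounds from local averages. Their key observation is that finitely many fixings, together with a bound on the variation, confine the control to a small set~\cite[Thm.~3.1]{partIII}. This relies on the fact that a feasible control has finitely many switching points. In higher dimensions, these points become a hypersurface of unknown topology with infinitely many degrees of freedom.

In this paper, we show that pointwise fixings and local averages nevertheless lead to a global algorithm for distributed switches, and that its effort is \emph{polynomial} in the inverse tolerance. We consider
\begin{equation}\tag{P}\label{eq:P}
\left\{\quad
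\begin{aligned}
\text{min}\quad & J(u)=F(u)+\beta\,|u|_{BV(\omega)}\\
\text{s.t.}\quad & u\in BV(\omega;\{0,1\})\;.
\end{aligned}\right.
\end{equation}
Here $\beta>0$, and $\omega\subset\R^n$, $n\ge2$, is a union of finitely many open axis-parallel boxes with integer vertices and disjoint closures. Rational vertices can be made integer by a dilation. The seminorm $|u|_{BV(\omega)}$ is the isotropic total variation, and $F$ is typically the reduced objective of a PDE-constrained problem. We assume that there is a constant $\Lambda>0$ and, for every measurable binary~$u$, a function $g_u\in W^{1,\infty}(\omega)$ such that
\begin{align}
&|g_u|\le\Lambda\quad\text{and}\quad|\nabla g_u|\le\Lambda\quad\text{a.e.\ in }\omega,\tag{F1}\label{eq:F1}\\
&\Big|F(v)-F(u)-\int_\omega g_u\,(v-u)\Big|\le\Lambda\,\|v-u\|_*^2\quad\text{for all binary }v,\tag{F2}\label{eq:F2}
\end{align}
where
\[
\|v\|_*^2:=\|v\|_{H^1(\omega)^*}^2+|\omega|^{-1}\|v\|_{L^1(\omega)}^2\;.
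\]
Section~\ref{sec:examples} verifies these assumptions for a semilinear parabolic and a bilinear elliptic equation. By increasing~$\Lambda$, we may assume $\Lambda/\beta\in\N$, and we set
\[
\kappa:=|\omega|\,(\Lambda/\beta)^n\;.
\]
The optimal value of~\eqref{eq:P} is denoted by~$J^\star$. Since $F$ varies by at most $3\Lambda|\omega|$, we measure errors on this scale and call $u$ \emph{$\varepsilon$-optimal} if $J(u)\le J^\star+\varepsilon\Lambda|\omega|$.

Our main result, Theorem~\ref{thm:main}, states that for $n\le7$ an $\varepsilon$-optimal control and a matching dual bound can be computed with $\varepsilon^{-O(\kappa)}$ operations and evaluations of~$F$. A distributed switch thus costs no more than the enumeration of $O(\kappa)$ switching points of a switch in time. To the best of our knowledge, no polynomial bound was known for~\eqref{eq:P} in any dimension $n\ge2$, even for linear state equations. The proof has four steps:
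\begin{itemize}
\item[--] For $n\ge2$, a pointwise fixing can be satisfied by changing the control in a small ball, at arbitrarily small cost. We therefore apply fixings only to \emph{optimal} controls, whose interfaces are uniformly smooth. Then $O(\kappa)$ fixings determine a reference surface over which the optimal interface is a graph; see Section~\ref{sec:fix}.
\item[--] The objective is not convex in the height of this graph. We show that it becomes convex when a quadratic function of $O(\kappa)$ local averages is added; see Section~\ref{sec:convex}. Neither the number of fixings nor the number of averages depends on~$\varepsilon$.
\item[--] The resulting convex problems are still infinite-dimensional and $F$ is only known approximately. We compute bounds that account for all errors; see Section~\ref{sec:bounds}.
\item[--] It remains to branch on the local averages; see Section~\ref{sec:bb}. If a small random linear combination of them is added to~$F$, the expected number of nodes on each level of the tree is bounded independently of~$\varepsilon$. The exponent of $1/\varepsilon$ in the expected effort then depends on~$n$ only.
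\end{itemize}
The main result extends to controls with values in $\{0,\dots,m\}$. In Section~\ref{sec:lower}, we show that the exponent $O(\kappa)$ is optimal for large $\Lambda/\beta$ and small~$\varepsilon$. We also show that a hard bound on the variation, as used in~\cite{partIII}, or an anisotropic penalty leads to a complexity that is exponential in a power of $1/\varepsilon$ for every $n\ge2$. These lower bounds concern algorithms that access $F$ as a black box, not a particular PDE.

We use several known ideas. The passage from almost minimizers of the perimeter to normal graphs comes from the study of isoperimetric inequalities~\cite{CL12,AFM13}. Branching on a few non-convex directions goes back at least to indefinite quadratic programming~\cite{Vav92}, and convexification by a quadratic term is the basis of the $\alpha$BB method~\cite{AMF95}. Our use of local averages resembles the stabilization of dissipative equations in~\cite{AT14}.

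The results are theoretical. The constants hidden in $O(\kappa)$ depend only on~$n$, but one of them stems from a compactness argument and we do not compute it. We make no claim about practical efficiency.

\section{Preliminaries}\label{sec:pre}

We first give two examples. We then fix the model of computation and recall the regularity theory that we need. Throughout, $C\ge1$ denotes a constant that depends only on~$n$ and may change from line to line. Numbered constants $C_1,C_2,C_3$ are fixed integers of the same kind.

\subsection{Examples of state equations}\label{sec:examples}

In both examples, $F(u)=\frac12\|y-y_{\rm d}\|_{L^2}^2$ for the state $y$ of~$u$, controls are extended by zero outside~$\omega$, and $M$ denotes constants that depend on the data but not on the controls.

\begin{example}\label{ex:heat}
Let $\Omega\subset\R^{n-1}$ be a bounded Lipschitz domain, $Q=\Omega\times(0,T)$, and $\omega=\omega_0\times(0,T)$ for a box $\omega_0$ with closure in~$\Omega$. The state solves
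\[
\partial_ty-\Delta y+h(y)=u\psi\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0\;.
\]
We assume that $h\in C^2(\R)$, that $h'$ is bounded from below, that $\psi$ is Lipschitz, and that $y_0$ and $y_{\rm d}$ are H\"older continuous on $\overline\Omega$ and $\overline Q$. Let $p$ solve $-\partial_tp-\Delta p+h'(y)p=y-y_{\rm d}$ with zero lateral and terminal values, and set $g_u:=\psi p$.

By the comparison principle, $|y|,|p|\le M$. The states are uniformly H\"older continuous on compact subsets of $\Omega\times[0,T]$, so the local Schauder estimates bound $\partial_tp$ and $\nabla p$ on~$\omega$; see~\cite[Thms.~III.10.1 and~IV.10.1]{LSU}. This gives~\eqref{eq:F1}.

If $y+e$ is the state of~$v$, then $\partial_te-\Delta e+qe=(v-u)\psi$ with $|q|\le M$. The solution $\pi$ of $-\partial_t\pi-\Delta\pi+q\pi=e$ with zero lateral and terminal values satisfies $\|\pi\|_{H^1(Q)}\le M\|e\|_{L^2}$. From $\|e\|_{L^2}^2=\int_\omega(v-u)\psi\pi$ we get $\|e\|_{L^2}\le M\|v-u\|_*$. The remainder in~\eqref{eq:F2} equals
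\[
\tfrac12\|e\|_{L^2}^2-\int_Qp\,\big(h(y+e)-h(y)-h'(y)e\big)
\]
and is thus bounded by $M\|v-u\|_*^2$ in absolute value.\qed
\end{example}

\begin{example}\label{ex:bilinear}
Let $\Omega\subset\R^n$ be a bounded Lipschitz domain containing~$\overline\omega$, let $f,y_{\rm d}\in L^\infty(\Omega)$, and let $y,p\in H_0^1(\Omega)$ solve
\[
-\Delta y+uy=f,\qquad-\Delta p+up=y-y_{\rm d}\;.
\]
By the maximum principle and interior gradient estimates, $y$ and $p$ are uniformly bounded in $W^{1,\infty}(\omega)$. Hence $g_u:=-yp$ satisfies~\eqref{eq:F1}. If $y+e$ is the state of~$v$, then $-\Delta e+ve=-(v-u)y$, so that $\|e\|_{H^1}\le M\|v-u\|_*$. The remainder equals $\frac12\|e\|_{L^2}^2-\int_\omega(v-u)pe$, which gives~\eqref{eq:F2}.\qed
\end{example}

\subsection{Model of computation and normalization}\label{sec:model}

We may assume $F(0)=0$ and $1/\varepsilon\in\N$. A \emph{grid control} with mesh size~$\tau$, $1/\tau\in\N$, is a binary control that is constant on the cells of~$\tau\Z^n$. An \emph{evaluation} takes a grid control~$u$ and a tolerance $\delta>0$ and returns $F(u)/\Lambda$ with error at most~$\delta$. In the examples, this is one approximate solution of the state equation. The algorithm receives $\omega$, $\Lambda/\beta$, and~$\varepsilon$, and it accesses $F$ only through evaluations. All other work is counted in bit operations.

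Two transformations simplify the notation. First, we dilate $\omega$ by $R:=\Lambda/\beta$ and multiply $J$ by $R^n/\Lambda$. For $\tilde v(x):=v(x/R)$ we have $|\tilde v|_{BV}=R^{n-1}|v|_{BV}$ and $\|\tilde v\|_*^2\ge R^n\|v\|_*^2$. The new problem thus has $\beta=1$ and a domain of volume~$\kappa$. It satisfies~\eqref{eq:F1} and~\eqref{eq:F2} with $\Lambda=1$ and the gradients $g_u(\cdot/R)/\Lambda$.

Second, we remove the boundary by reflection. A box with side lengths $T_i$ and its mirror images form a flat torus with side lengths $2T_i\ge2$. Let $\T$ be the disjoint union of these tori, where different tori have infinite distance. It consists of $2^n$ copies of the domain and has volume
\[
V:=2^n\kappa\;.
\]
Sets and functions on $\T$ are called \emph{even} if they are invariant under the reflections. We identify functions on the domain with their even extensions, which have no jumps across the faces. After multiplying $J$ by~$2^n$, we arrive at the \emph{normalized problem}
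\[
\text{min}\quad J(u)=F(u)+|u|_{BV(\T)}\qquad\text{s.t.}\quad u\in BV(\T;\{0,1\})\text{ even}.
\]
It satisfies~\eqref{eq:F1} and~\eqref{eq:F2} on~$\T$ for even controls, with $\Lambda=1$ and even functions~$g_u$. The admissible error is~$\varepsilon V$. Since $\|v\|_*^2\le2\|v\|_{L^1}$ for $|v|\le1$, we have
\begin{equation}\label{eq:lip}
|F(v)-F(u)|\le3\,\|v-u\|_{L^1(\T)}\;.
\end{equation}
In particular, an optimal control exists by the direct method. We work with the normalized problem in the proofs of Sections~\ref{sec:fix}--\ref{sec:bb}. For $1/\tau\in\N$, the grid with mesh size $\tau$ on $\T$ is denoted by~$X_\tau$. It has $V/\tau^n$ points.

\subsection{Functions of bounded variation}

Binary functions of bounded variation are the characteristic functions of sets of finite perimeter. We write $P(E;B):=|\chi_E|_{BV(B)}$ and $P(E):=P(E;\T)$. The following result is due to De Giorgi, Simons, Tamanini, and others. It is the only reason for the restriction $n\le7$.

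\begin{theorem}\label{thm:reg}
For $2\le n\le7$, there is $r>0$ depending only on~$n$ with the following property. Let $E\subseteq\R^n$ have locally finite perimeter and satisfy
\[
P(E;B)\le P(G;B)+3\,|E\triangle G|
\]
for all balls $B$ of radius less than $\frac13$ and all $G$ with $E\triangle G\Subset B$. Then $E$ has an open representative such that, in suitable orthonormal coordinates centered at any given boundary point, it agrees with $\{x_n<f(x')\}$ in the cylinder $\{|x'|<r,\ |x_n|<r\}$. Here $f(0)=0$, $\nabla f(0)=0$, $|f|\le r/2$, and $\|f\|_{C^{1,1/4}}\le1/r$.
\end{theorem}

For a radius depending on $E$ and on the point, see~\cite[Thms.~26.3 and~28.1]{Mag12}. Uniformity follows by the usual compactness argument. Every sequence of such sets with $0$ in their boundaries has a subsequence converging to such a set~\cite[Prop.~21.13, Thm.~21.14]{Mag12}. The limit has no singular points, so its excess at $0$ is small on some scale. By continuity of the excess~\cite[Prop.~22.6]{Mag12}, the estimates of~\cite[Thm.~26.3]{Mag12} hold on this one scale for almost all members of the subsequence.

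For $E\subseteq\T$, we use the truncated signed distance
\[
d_E(x):=\min\{\dist(x,E),1\}-\min\{\dist(x,\T\setminus E),1\}\;.
\]
An open set $E$ with $C^2$ boundary satisfies the \emph{ball condition} with radius $r\le\frac14$ if each boundary point is touched by an open ball of radius $r$ in $E$ and by one in $\T\setminus\overline E$. In this case, the principal curvatures are bounded by~$1/r$. Moreover, with the outer normal~$\nu$, the map $(x,t)\mapsto x+t\nu(x)$ is a diffeomorphism from $\partial E\times(-r,r)$ onto $\{|d_E|<r\}$. The function $d_E$ is of class $C^2$ on this set, and $|D^2d_E|\le2/r$ wherever $|d_E|\le r/2$; see~\cite[Sect.~14.6]{GT}.

\section{Pointwise fixings}\label{sec:fix}

Until the end of Section~\ref{sec:bb}, we assume $2\le n\le7$. The following property of optimal controls takes over the role that the bound on the number of switchings plays in~\cite{partIII}.

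\begin{theorem}\label{thm:ball}
There is $r_0>0$ depending only on~$n$ such that every optimal control is the characteristic function of an even open set with $C^2$ boundary satisfying the ball condition with radius~$2r_0$.
\end{theorem}
\begin{proof}
Let $\chi_E$ be optimal and $g:=g_{\chi_E}$. Given $G\subseteq\T$, not necessarily even, let $G_1,\dots,G_{2^n}$ be the even sets that agree with $G$ on one of the $2^n$ copies of the domain. The mean of the numbers $P(G_i)$ is at most~$P(G)$. The means of $|E\triangle G_i|$ and $\int_{G_i}g$ are $|E\triangle G|$ and~$\int_Gg$. Averaging the inequalities $J(\chi_E)\le J(\chi_{G_i})$ and using~\eqref{eq:lip}, we obtain
\[
P(E)\le P(G)+3\,|E\triangle G|\;.
\]
Theorem~\ref{thm:reg} thus applies to the periodic extension of $E$ from each torus.

By the Sobolev embedding, $L^q(\T)$ embeds into $H^1(\T)^*$ for some $q<2$. Hence $\|\chi_{G_i}-\chi_E\|_*^2=o(|E\triangle G|)$ as $|E\triangle G|\to0$. The same averaging, now with~\eqref{eq:F2}, gives
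\[
P(E)+\int_Eg\le P(G)+\int_Gg+o(|E\triangle G|)\;.
\]
Varying the function $f$ of Theorem~\ref{thm:reg}, we see that it is a weak solution of
\[
\dv\Big(\nabla f\big/\sqrt{1+|\nabla f|^2}\Big)=g(x',f(x'))\qquad\text{for }|x'|<r\;.
\]
The right-hand side has Lipschitz constant at most~$C$ by~\eqref{eq:F1}. The difference quotients of $f$ therefore solve uniformly elliptic linear equations in divergence form, with coefficients bounded in $C^{0,1/4}$ and right-hand sides bounded in~$L^\infty$. The interior $C^{1,1/4}$ estimate for such equations~\cite[Thm.~8.32]{GT} shows that $f$ is of class $C^2$ with $|D^2f|\le C$ for $|x'|\le r/2$. Thus $|f(x')|\le C|x'|^2$ on this disc, which implies the ball condition.
\end{proof}

Let $s>0$ be small with $1/s\in\N$. It will be chosen in Theorem~\ref{thm:convex}, depending only on~$n$. Until then, all constants are independent of~$s$. A \emph{fixing} is an even map $c\colon X_{s^2}\to\{0,1\}$. The fixing of an optimal control is the restriction of $\chi_E$ to~$X_{s^2}$, where $E$ is the open set of Theorem~\ref{thm:ball}. With each fixing, we associate the even functions
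\[
d_c(x):=\min\{\dist(x,c^{-1}(1)),1\}-\min\{\dist(x,c^{-1}(0)),1\},\qquad L_c:=\mu_s*d_c\;,
\]
where $\mu_s$ is the standard radial mollifier with support of radius~$s$. Both functions are $2$-Lipschitz.

\begin{lemma}\label{lem:level}
Let $s\le1/C$ and let $c$ be the fixing of an optimal control~$\chi_E$. Then $|L_c-d_E|\le Cs$ on~$\T$. On the set $\{|L_c|\le r_0/4\}$, we have
\[
|L_c-d_E|\le Cs^2,\qquad|\nabla L_c-\nabla d_E|\le Cs,\qquad|D^2L_c|\le C_1\;.
\]
\end{lemma}
\begin{proof}
By the ball condition, each point of $\overline E$ lies in the closure of an open ball of radius $\sqrt n\,s^2$ contained in~$E$, and this ball contains a grid point. The same holds for the complement of~$E$. Hence $|d_c-d_E|\le Cs^2$, and the derivatives of order $k\le2$ of $\mu_s*(d_c-d_E)$ are bounded by~$Cs^{2-k}$. Since $d_E$ is $1$-Lipschitz, the first claim follows.

If $|L_c(x)|\le r_0/4$, then the ball of radius $s$ around $x$ lies in $\{|d_E|<r_0\}$, where $|D^2d_E|\le1/r_0$. As $\mu_s$ is radial, the derivatives of order $k\le2$ of $\mu_s*d_E-d_E$ at $x$ are also bounded by~$Cs^{2-k}$.
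\end{proof}

We call a fixing $c$ \emph{regular} if
\begin{equation}\label{eq:regular}
|\nabla L_c|\ge\tfrac12\quad\text{and}\quad|D^2L_c|\le2C_1\qquad\text{on }\{|L_c|\le r_0/8\}\;.
\end{equation}
For small~$s$, fixings of optimal controls satisfy~\eqref{eq:regular} even with $\frac34$, $C_1$, and $r_0/4$ in place of $\frac12$, $2C_1$, and~$r_0/8$.

For a regular fixing, $\Gamma:=\{L_c=0\}$ is a smooth, possibly empty hypersurface with normal $\nu=\nabla L_c/|\nabla L_c|$. The set $\{L_c<0\}$ satisfies the ball condition with radius $\bar r:=\min\{1/(4C_1),r_0/32\}$. Indeed, if $x\in\Gamma$ and $\xi$ lies in the open ball of radius $\bar r$ around $x+\bar r\nu(x)$, then $|\xi-x|^2<2\bar r\,\nu(x)\cdot(\xi-x)$ and thus
\[
L_c(\xi)\ge\tfrac12\,\nu(x)\cdot(\xi-x)-C_1|\xi-x|^2>0\;.
\]
The other side is symmetric. We set $r_1:=\bar r/(4n)$ and use the normal coordinates $(x,t)$ on the tube
\[
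U:=\{x+t\nu(x)\colon x\in\Gamma,\ |t|<r_1\}\;.
\]
If $A(x)$ denotes the derivative of $\nu$ on the tangent space, their Jacobian is $j(x,t)=\det(I+tA(x))\in[\frac12,2]$. In particular, the area of $\Gamma$ is at most~$CV$. Following the gradient of $L_c$ towards $\Gamma$ and using~\eqref{eq:regular}, we also see that
\begin{equation}\label{eq:outside}
|L_c|\ge r_1/2\qquad\text{on }\T\setminus U\;.
\end{equation}

We describe interfaces by their height over~$\Gamma$. For $s\le r_1/2$, consider the convex set
\[
\KK:=\{\varphi\in W^{1,\infty}(\T)\text{ even}\colon|\varphi|\le s,\ |\partial_i\varphi|\le1\text{ for }i=1,\dots,n\}\;.
\]
For $\varphi\in\KK$, let $u_\varphi$ be the characteristic function of the even set
\[
\big(\{L_c<0\}\setminus U\big)\cup\{x+t\nu(x)\colon x\in\Gamma,\ -r_1<t<\varphi(x)\}\;.
\]
Every $u_\varphi$ is feasible. Conversely, every optimal control has this form.

\begin{theorem}\label{thm:graph}
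Let $s\le1/C$ and let $c$ be the fixing of an optimal control~$u^\star$. Then $u^\star=u_{\varphi^\star}$ for some $\varphi^\star\in\frac12\KK$ whose $C^2$ norm is bounded in terms of $n$ and~$s$.
\end{theorem}
\begin{proof}
Let $u^\star=\chi_E$ and $x\in\Gamma$. By Lemma~\ref{lem:level}, we have $|d_E(x)|\le Cs^2$ and
\[
|\nabla d_E(x+t\nu(x))-\nu(x)|\le Cs+|t|/r_0\le\tfrac12\qquad\text{for }|t|\le r_1\;.
\]
Hence $t\mapsto d_E(x+t\nu(x))$ has slope at least~$\frac12$ on $[-r_1,r_1]$. It has a unique zero $\varphi^\star(x)$ there, and $|\varphi^\star(x)|\le Cs^2$. By the implicit function theorem, $\varphi^\star$ is of class $C^2$ on~$\Gamma$. Its norm is bounded in terms of $n$ and~$s$, since this holds for $D^2d_E$ and for the derivatives of~$L_c$. For a unit tangent vector~$e$, we obtain
\[
|\partial_e\varphi^\star|=\frac{|\nabla d_E\cdot(I+\varphi^\star A)e|}{\nabla d_E\cdot\nu}\le Cs\;,
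\]
where $\nabla d_E$ is evaluated at $x+\varphi^\star(x)\nu(x)$, because $(I+\varphi^\star A)e$ is orthogonal to~$\nu$.

We extend $\varphi^\star$ to $U$ as $\varphi^\star(x)\zeta(t/r_1)$, for a fixed $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$, and by zero to~$\T$. The extension is even and satisfies $|\varphi^\star|\le Cs^2$ and $|\nabla\varphi^\star|\le Cs$. It thus lies in $\frac12\KK$ for small~$s$. By construction, $u^\star=u_{\varphi^\star}$ on~$U$. Outside~$U$, the functions $L_c$ and $d_E$ have the same sign by~\eqref{eq:outside} and Lemma~\ref{lem:level}.
\end{proof}

\section{Convexity under fixings}\label{sec:convex}

In this section, $c$ is a regular fixing, $\varphi,\varphi_0\in\KK$, and $\eta:=\varphi-\varphi_0$. We write $\|\cdot\|$ for the norm of $L^2(\Gamma)$, $\|\cdot\|_{1,\infty}$ for the norm of $W^{1,\infty}(\T)$, and $\nabla_\Gamma$ for the tangential gradient. For a continuous function $g$ on~$\T$, we set $\hat g(x,t):=g(x+t\nu(x))\,j(x,t)$, so that
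\begin{equation}\label{eq:fibre}
\int_\T g\,(u_\varphi-u_{\varphi_0})=\int_\Gamma\int_{\varphi_0(x)}^{\varphi(x)}\hat g(x,t)\dd t\dd x\;.
\end{equation}

\subsection{Expansion of the objective}

We first show that the objective is convex in $\varphi$ up to a term of lower order.

\begin{lemma}\label{lem:J}
There is a linear functional $J'(\varphi_0)$ with $|J'(\varphi_0)\eta|\le CV\|\eta\|_{1,\infty}$ and
\[
C_2^{-1}\|\nabla_\Gamma\eta\|^2-C_2\|\eta\|^2\le J(u_\varphi)-J(u_{\varphi_0})-J'(\varphi_0)\eta\le CV\|\eta\|_{1,\infty}^2\;.
\]
\end{lemma}
\begin{proof}
By the area formula,
\begin{equation}\label{eq:area}
|u_\varphi|_{BV(\T)}=\int_\Gamma\Phi(x,\varphi,\nabla_\Gamma\varphi),\qquad\Phi(x,t,p):=j(x,t)\sqrt{1+|(I+tA(x))^{-1}p|^2}\;.
\end{equation}
The integrand is a smooth function of $(A,t,p)$ on the compact set given by $|A|\le1/\bar r$, $|t|\le r_1$, and $|p|\le\sqrt n$. Its Hessian with respect to $p$ is positive definite there. By Young's inequality, its second derivative with respect to $(t,p)$ in a direction $(t',p')$ lies between $C^{-1}|p'|^2-C|t'|^2$ and $C(|p'|^2+|t'|^2)$. Taylor's formula gives the claimed estimates for the total variation, with the linear term $\int_\Gamma(\Phi_t\,\eta+\Phi_p\cdot\nabla_\Gamma\eta)$.

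Now let $g$ be the gradient of $F$ at~$u_{\varphi_0}$. By~\eqref{eq:F1}, the function $\hat g$ is bounded by $2$ and $C$-Lipschitz in~$t$. So~\eqref{eq:fibre} differs from the linear term $\int_\Gamma\hat g(x,\varphi_0)\,\eta$ by at most~$C\|\eta\|^2$. For $w\in C^1(\T)$, equation~\eqref{eq:fibre} and the embedding $H^1(-r_1,r_1)\subset L^\infty(-r_1,r_1)$ yield
\[
\Big|\int_\T w\,(u_\varphi-u_{\varphi_0})\Big|\le2\|\eta\|\Big(\int_\Gamma\sup_{|t|<r_1}w(x+t\nu)^2\dd x\Big)^{1/2}\le C\|\eta\|\,\|w\|_{H^1(\T)}\;.
\]
Moreover, $\|u_\varphi-u_{\varphi_0}\|_{L^1}^2\le CV\|\eta\|^2$. Hence $\|u_\varphi-u_{\varphi_0}\|_*^2\le C\|\eta\|^2$. By~\eqref{eq:F2}, the remainder of $F$ is therefore bounded by $C\|\eta\|^2$ in absolute value. Adding both expansions completes the proof.
\end{proof}

\subsection{Local averages}

The negative term in Lemma~\ref{lem:J} dominates only if $\eta$ varies slowly, and such variations are detected by local averages. Let $\ell>0$ be small with $1/\ell\in\N$. Until Theorem~\ref{thm:convex}, the constants are also independent of~$\ell$. For $x_i\in X_\ell$, let $w_i$ be the piecewise multilinear hat function of the node~$x_i$, and set
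\[
\Pi_i(u):=\ell^{-n}\int_\T w_i\,u\in[0,1]\;.
\]
For even~$u$, mirror images of a node give the same value. We thus keep only the nodes $x_1,\dots,x_N$ in the closure of the original domain and write $\Pi=(\Pi_1,\dots,\Pi_N)$. Note that $\kappa\le N\le V/\ell^n$. We set
\[
\Delta:=\Pi(u_\varphi)-\Pi(u_{\varphi_0}),\qquad\Pi_i'(\varphi_0)\eta:=\ell^{-n}\int_\Gamma\hat w_i(x,\varphi_0)\,\eta\;.
\]

\begin{lemma}\label{lem:Pi}
If $\ell\le1/C$ and $s\le\ell/C$, then
\begin{itemize}
\item[(i)] $|\Delta_i|$ and $|\Pi_i'(\varphi_0)\eta|$ are at most $C_3\,\ell^{-1}\|\eta\|_{L^\infty}$,
\item[(ii)] $\sum_{i=1}^N|\Delta_i-\Pi_i'(\varphi_0)\eta|\le C_3\,\ell^{-n-1}\|\eta\|^2$, and
\item[(iii)] $\|\eta\|^2\le C_3\big(\ell^2\|\nabla_\Gamma\eta\|^2+\ell^{n+1}|\Delta|^2\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{eq:regular} and the implicit function theorem, the part of $\Gamma$ within distance $3\sqrt n\,\ell$ of any point $\xi\in\Gamma$ is contained in a piece $\Gamma(\xi)\subseteq\Gamma$ that is a graph of slope at most one over the tangent disc of radius $3\sqrt n\,\ell$ at~$\xi$. By~\eqref{eq:fibre},
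\[
\Delta_i=\ell^{-n}\int_\Gamma\tilde w_i\,\eta\qquad\text{with}\qquad\tilde w_i(x):=\int_0^1\hat w_i\big(x,\varphi_0(x)+t\eta(x)\big)\dd t\in[0,2]\;.
\]
For $|t|\le s$, the function $\hat w_i(\cdot,t)$ vanishes outside the set $S_i$ of points of $\Gamma$ within distance $\sqrt n\,\ell+s$ of~$x_i$. We have $S_i\subseteq\Gamma(\xi)$ for each $\xi\in S_i$, so $S_i$ has area at most~$C\ell^{n-1}$. This gives~(i). Since $\hat w_i$ is $(C/\ell)$-Lipschitz in~$t$ and each point lies in at most $C$ sets~$S_i$, we also obtain~(ii).

For~(iii), consider all nodes $x_i\in X_\ell$ such that $w_i(\xi_i)\ge2^{-n}$ for some $\xi_i\in\Gamma$, and set $\Gamma_i:=\Gamma(\xi_i)$. At every point of~$\T$, the hat function of the nearest node is at least~$2^{-n}$. The pieces $\Gamma_i$ thus cover~$\Gamma$, and each point lies in at most $C$ of them. As $w_i$ is $(\sqrt n/\ell)$-Lipschitz and $s\le\ell/C$, we have $\tilde w_i\ge2^{-n-2}$ within distance $\ell/C$ of~$\xi_i$. Hence $\int_\Gamma\tilde w_i\ge\ell^{n-1}/C$, and the mean $m_i$ of $\eta$ with weight $\tilde w_i$ satisfies $|m_i|\le C\ell|\Delta_i|$.

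Let $\bar m_i$ be the unweighted mean of $\eta$ on~$\Gamma_i$. The inequalities of Cauchy--Schwarz and Poincar\'e give
\[
\ell^{n-1}|m_i-\bar m_i|^2\le C\int_{\Gamma_i}|\eta-\bar m_i|^2\le C\ell^2\int_{\Gamma_i}|\nabla_\Gamma\eta|^2\;.
\]
Consequently, $\int_{\Gamma_i}\eta^2\le C\ell^2\int_{\Gamma_i}|\nabla_\Gamma\eta|^2+C\ell^{n+1}\Delta_i^2$. Summation yields~(iii), since each entry of $\Delta$ occurs at most $2^n$ times.
\end{proof}

Set $\rho_0:=2C_3s/\ell$. For each regular fixing~$c$, let $Z_c\subset\R^N$ be a closed axis-parallel cube with half side length~$\rho_0$, whose center approximates $\Pi(u_\varphi)$ for $\varphi=0$ up to $\rho_0/2$ in each entry. By Lemma~\ref{lem:Pi}(i), it contains $\Pi(u_\varphi)$ for all $\varphi\in\KK$. For $a\in Z_c$ and $K>0$, we consider the subproblem
\begin{equation}\tag{SP}\label{eq:SP}
\left\{\quad
\begin{aligned}
\text{inf}\quad&H(\varphi):=J(u_\varphi)+K\,|\Pi(u_\varphi)-a|^2\\
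\text{s.t.}\quad&\varphi\in\KK\;.
\end{aligned}\right.
\end{equation}
The following theorem is the structural core of the paper.

\begin{theorem}\label{thm:convex}
The numbers $K$, $\ell$, and $s$ can be chosen depending only on~$n$ such that $\rho_0\le1$ and~\eqref{eq:SP} is convex for every regular fixing $c$ and every $a\in Z_c$. More precisely, there are linear functionals $H'(\varphi_0)$ with $|H'(\varphi_0)\eta|\le CV\|\eta\|_{1,\infty}$ and
\begin{equation}\label{eq:taylor}
0\le H(\varphi)-H(\varphi_0)-H'(\varphi_0)\eta\le CV\|\eta\|_{1,\infty}^2\;.
\end{equation}
\end{theorem}
\begin{proof}
Set $K_0:=C_3(C_2+1)$ and $K:=K_0\ell^{n+1}$. With $q:=\Pi(u_{\varphi_0})-a$, define $H'(\varphi_0)\eta:=J'(\varphi_0)\eta+2K\,q\cdot\Pi'(\varphi_0)\eta$. The remainder of the quadratic term of $H$ is
\begin{equation}\label{eq:rem}
K|\Delta|^2+2K\,q\cdot\big(\Delta-\Pi'(\varphi_0)\eta\big)\;.
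\end{equation}
Since $|q_i|\le2\rho_0$, parts~(ii) and~(iii) of Lemma~\ref{lem:Pi} bound it from below by
\[
(C_2+1)\|\eta\|^2-K_0\ell^2\|\nabla_\Gamma\eta\|^2-4K_0C_3\rho_0\|\eta\|^2\;.
\]
Together with Lemma~\ref{lem:J}, we obtain
\[
H(\varphi)-H(\varphi_0)-H'(\varphi_0)\eta\ge\big(C_2^{-1}-K_0\ell^2\big)\|\nabla_\Gamma\eta\|^2+\big(1-4K_0C_3\rho_0\big)\|\eta\|^2\;.
\]
We first choose $\ell$ and then $s$ so small that both coefficients are non-negative and all previous smallness conditions hold. This is possible because $K_0$, $C_2$, and $C_3$ depend on neither of them, and it implies $\rho_0\le1$.

From now on, $\ell$ and $s$ are constants and $N\le CV$. The two upper bounds then follow from Lemma~\ref{lem:J}, Lemma~\ref{lem:Pi}(i) and~(ii), and~\eqref{eq:rem}.
\end{proof}

\section{Computation of primal and dual bounds}\label{sec:bounds}

With $s$ fixed, there are at most $2^{CV}$ fixings, and the derivatives of $L_c$ up to order three are bounded by~$C$ for all of them. Recall that fixings of optimal controls satisfy~\eqref{eq:regular} with a margin. Sampling $L_c$, $\nabla L_c$, and $D^2L_c$ with accuracy $1/C$ on a grid of mesh size $1/C$ therefore gives a test that accepts all fixings of optimal controls and only regular fixings. Let $\CC$ be the set of accepted fixings. The test and the computation of $Z_c$ take $V^C$ operations per fixing and do not involve~$F$; see Appendix~\ref{sec:app}.

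We next solve~\eqref{eq:SP} approximately. The discretization error only has to be controlled at optimal controls, where Theorem~\ref{thm:graph} provides an a priori bound.

\begin{theorem}\label{thm:bounds}
Given $c\in\CC$, $a\in Z_c$, and $\theta>0$, one can compute $\varphi\in\KK$ and a number $b\ge H(\varphi)$ such that
\[
b\le J^\star+K|\Pi(u^\star)-a|^2+\theta
\]
for every optimal control $u^\star$ with fixing~$c$. The number of operations and evaluations is polynomial in $M:=V+V/\theta$ and in the encoding lengths of $a$ and~$\theta$, with a degree depending only on~$n$. All mesh sizes and tolerances are at least~$M^{-C}$.
\end{theorem}
\begin{proof}
\emph{Discretization.} Let $B$ be the tensor product of centered cubic B-splines with integer knots. For an even vector $y\in\R^{X_\tau}$, we set $\varphi_y:=\sum_{x\in X_\tau}y_x\,B((\cdot-x)/\tau)$. At each point, $\varphi_y$ is a convex combination of the entries $y_x$ at nodes within distance~$C\tau$. Likewise, $\partial_i\varphi_y$ is a convex combination of the difference quotients $(y_x-y_{x-\tau e_i})/\tau$ at such nodes. Consider the polytope
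\[
Y:=\{y\text{ even}\colon|y_x|\le s/2,\ |y_x-y_{x-\tau e_i}|\le\tau/2\text{ for all }x\text{ and }i\}\;.
\]
Then $\varphi_y\in\KK$ for all $y\in2Y$. If $u^\star=u_{\varphi^\star}$ as in Theorem~\ref{thm:graph}, the vector $y$ of nodal values of $\varphi^\star$ lies in $Y$ and satisfies $\|\varphi_y-\varphi^\star\|_{1,\infty}\le C\tau$. By Theorem~\ref{thm:convex}, the choice $1/\tau=\lceil CM\rceil$ thus ensures
\begin{equation}\label{eq:disc}
\min_{y\in Y}H(\varphi_y)\le H(\varphi^\star)+\tfrac\theta4=J^\star+K|\Pi(u^\star)-a|^2+\tfrac\theta4\;.
\end{equation}

\emph{Linearization.} Let $y\in Y$ and $0<\delta\le\frac12\min\{s,\tau\}$. Increasing one entry of $y$ and its mirror images by $\delta$ gives a point of~$2Y$. By Lemma~\ref{lem:eval}, we can compute $H$ at both points up to an error~$\delta^2$. By~\eqref{eq:taylor}, the resulting difference quotient approximates the corresponding coefficient of $H'(\varphi_y)$ up to $CV\delta/\tau^2$. There are at most $V/\tau^n$ coefficients. For $\delta=M^{-C}$, the linear program over $Y$ with the approximate coefficients therefore yields a vertex $\bar y$ that minimizes $H'(\varphi_y)\varphi_{\bar y}$ over $Y$ up to an error~$\theta/4$.

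\emph{Iteration.} We apply the Frank--Wolfe method~\cite{FW56}. Starting from $y^0=0$, we set $y^{k+1}:=y^k+\gamma_k(\bar y^k-y^k)$ with $\gamma_k:=2/(k+2)$. By both inequalities in~\eqref{eq:taylor}, the gap $e_k:=H(\varphi_{y^k})-\min_{y\in Y}H(\varphi_y)$ satisfies
\[
e_{k+1}\le(1-\gamma_k)\,e_k+\gamma_k\,\tfrac\theta4+CV\gamma_k^2\;.
\]
Induction gives $e_k\le\frac\theta4+4CV/(k+2)$ for $k\ge1$. After $CM$ steps, we thus have $e_k\le\theta/2$. We return $\varphi:=\varphi_{y^k}$ and a number $b\in[H(\varphi),H(\varphi)+\theta/4]$, computed by Lemma~\ref{lem:eval}. The claimed inequality follows from~\eqref{eq:disc}. All linear programs and iterates have polynomial size, which gives the bound on the effort.
\end{proof}

Since $b\ge H(\varphi)\ge J(u_\varphi)$, the number $b$ is a primal bound. If $a$ is the center of a cube $Z$ with half side length~$\rho$ and $\theta=KN\rho^2$, we also obtain a dual bound:
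\begin{equation}\label{eq:dual}
b-2\theta\le J^\star\qquad\text{if some optimal $u^\star$ has the fixing $c$ and }\Pi(u^\star)\in Z\;.
\end{equation}
We do not claim that $b-2\theta$ bounds the objective of non-optimal controls with this fixing. Property~\eqref{eq:dual} is all that is needed for pruning.

\section{Branch-and-bound algorithm}\label{sec:bb}

A node of our branch-and-bound tree is a pair $(c,Z)$ of a fixing $c\in\CC$ and a dyadic subcube $Z$ of~$Z_c$. Algorithm~\ref{alg:bb} processes the nodes level by level. It returns a control $u_\varphi$, specified by its fixing and the spline coefficients of~$\varphi$.

\begin{algorithm}[htb]
\caption{Branch-and-bound algorithm for the normalized problem}\label{alg:bb}
\begin{algorithmic}[1]
\STATE Create the nodes $(c,Z_c)$ for all $c\in\CC$
\FOR{$k=0,1,2,\dots$}
\STATE Set $\rho:=2^{-k}\rho_0$ and $\theta:=KN\rho^2$
\STATE For each node $(c,Z)$, compute $\varphi$ and $b$ by Theorem~\ref{thm:bounds}, where $a$ is the center of $Z$
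\STATE Let $PB$ be the smallest of the values $b$
\IF{$2\theta\le\varepsilon V$}
\RETURN the control $u_\varphi$ of a node with $b=PB$, and the dual bound $PB-2\theta$
\ENDIF
\STATE Prune all nodes with $b-2\theta>PB$
\STATE Replace each remaining node by $2^N$ nodes, bisecting all sides of its cube
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Worst-case complexity}

We state the main result in terms of the original problem.

\begin{theorem}\label{thm:main}
Let $2\le n\le7$ and $\varepsilon\in(0,\frac12]$, and let~\eqref{eq:P} satisfy~\eqref{eq:F1} and~\eqref{eq:F2} with $\Lambda/\beta\in\N$. Then Algorithm~\ref{alg:bb} yields a feasible control $u$ and a number $DB$ with
\[
DB\le J^\star\le J(u)\le DB+\varepsilon\Lambda|\omega|\;.
\]
It needs at most $\varepsilon^{-C\kappa}$ operations and evaluations of~$F$. All evaluations have mesh size and tolerance at least~$(\varepsilon/\kappa)^C$.
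\end{theorem}
\begin{proof}
Let $u^\star$ be optimal and let $c$ be its fixing. Then $c\in\CC$, and $\Pi(u^\star)\in Z_c$ by Theorem~\ref{thm:graph}. By~\eqref{eq:dual}, a node $(c,Z)$ with $\Pi(u^\star)\in Z$ satisfies $b-2\theta\le J^\star\le PB$. It is thus not pruned, and one of its children again contains~$\Pi(u^\star)$. Hence every level contains such a node, and on every level
\begin{equation}\label{eq:gap}
PB-2\theta\le J^\star\le PB\;.
\end{equation}
The returned control has an objective value of at most~$PB$. The stopping criterion thus gives the claimed inequalities after undoing the normalization.

On level~$k$, the ratio $\theta/V$ lies between $4^{-k}/C$ and $C4^{-k}$. The last level therefore satisfies $4^k\le C/\varepsilon$, and $V/\theta\le C/\varepsilon$ holds throughout. By Theorem~\ref{thm:bounds}, each node requires at most $(\kappa/\varepsilon)^C$ operations and evaluations, with mesh sizes and tolerances of at least $(\varepsilon/\kappa)^C$. Undoing the normalization changes the latter by a factor of at most~$C\kappa$. Level $k$ has at most $2^{CV}2^{Nk}$ nodes. As $N,V\le C\kappa$ and $\varepsilon\le\frac12$, the total effort is at most~$\varepsilon^{-C\kappa}$.
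\end{proof}

In particular, the problems of Examples~\ref{ex:heat} and~\ref{ex:bilinear}, with fixed data and $n\le7$, can be solved to global $\varepsilon$-optimality with polynomially many solutions of the state equation. If an evaluation takes time polynomial in the inverse mesh size and the inverse tolerance, the entire running time is polynomial in~$1/\varepsilon$.

Since $\omega$ need not be connected, several switches can be treated as one switch on several copies of the domain. This also covers the problems with consecutive integer values considered in~\cite{MS24}, provided that $F$ satisfies our assumptions.

\begin{corollary}
Let $2\le n\le7$, $\varepsilon\in(0,\frac12]$, and $m\in\N$. Assume that~\eqref{eq:F1} and~\eqref{eq:F2} hold for all controls with values in $\{0,\dots,m\}$. Then $J$ can be minimized over $BV(\omega;\{0,\dots,m\})$ up to an error $\varepsilon\Lambda|\omega|$ with $(m/\varepsilon)^{Cm^{n+1}\kappa}$ operations and evaluations.
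\end{corollary}
\begin{proof}
We minimize $F(u_1+\dots+u_m)+\beta\sum_i|u_i|_{BV(\omega)}$ over binary $u_1,\dots,u_m$. This objective is at least $J(\sum_iu_i)$. By the coarea formula, it equals $J(u)$ for $u_i=\chi_{\{u\ge i\}}$. Both problems thus have the same optimal value, and summing the components of a solution does not increase the error. The new problem is an instance of~\eqref{eq:P} on $m$ disjoint translates of~$\omega$. It satisfies~\eqref{eq:F1} and~\eqref{eq:F2} with the constant~$m\Lambda$, since $\|\sum_iv_i\|_*^2\le m\|(v_1,\dots,v_m)\|_*^2$. Apply Theorem~\ref{thm:main} with the tolerance~$\varepsilon/m^2$.
\end{proof}

\subsection{Random perturbations}

The bound in Theorem~\ref{thm:main} makes no use of pruning. We now show that pruning is very effective in the sense of smoothed analysis~\cite{ST04}. For $z\in\R^N$, consider the normalized problem with the objective $J_z(u):=J(u)+z\cdot\Pi(u)$ and the optimal value~$J_z^\star$.

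\begin{theorem}\label{thm:smoothed}
In the setting of Theorem~\ref{thm:main}, assume that~\eqref{eq:F1} and~\eqref{eq:F2} even hold with $\Lambda/2$ in place of~$\Lambda$. Let $z$ be uniformly distributed in $[-\alpha,\alpha]^N$ with $0<\alpha\le1/C$. Then Algorithm~\ref{alg:bb} solves the perturbed problem to $\varepsilon$-optimality. The expected number of nodes is at most $\alpha^{-C\kappa}\log(1/\varepsilon)$, and the expected number of operations and evaluations is at most~$\alpha^{-C\kappa}\varepsilon^{-C}$.
\end{theorem}
\begin{proof}
We may assume $\alpha\le\frac12$. The perturbation is linear, and it is represented by an even function with $W^{1,\infty}$ norm at most $C\alpha\le\frac12$. So Theorem~\ref{thm:main} applies for every~$z$.

Fix $c\in\CC$ and a level~$k$. If a node $(c,Z)$ with center $a$ is not pruned, then $b\le PB+2\theta\le J_z^\star+4\theta$ by~\eqref{eq:gap}. Hence
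\begin{equation}\label{eq:alive}
\min_u\,\big\{J_z(u)+K|\Pi(u)-a|^2\big\}\le J_z^\star+4\theta\;,
\end{equation}
where the minimum is taken over all feasible controls. Let $\#(z)$ be the number of dyadic subcubes of $Z_c$ on level $k$ whose centers satisfy~\eqref{eq:alive}. Let $S$ be the set of all $(z,x)\in[-\alpha,\alpha]^N\times Z_c$ such that $x$ lies in one of these subcubes. Both sides of~\eqref{eq:alive} are continuous in~$z$, so $S$ is closed, and
\[
|S|=(2\alpha)^N(2\rho)^N\,\mathbb E[\#(z)]\;.
\]

We bound $|S|$ by an argument in the spirit of Minty's parametrization of monotone graphs~\cite{Min62}. For $(z,x)\in S$, inequality~\eqref{eq:alive} and $\theta=KN\rho^2$ provide a control $u$ with
\[
J_z(u)\le J_z^\star+4\theta\qquad\text{and}\qquad|\Pi(u)-x|\le3\sqrt N\rho\;.
\]
Let $(z',x')\in S$ be a second point with control~$u'$. Adding the inequalities $J_z(u)\le J_z(u')+4\theta$ and $J_{z'}(u')\le J_{z'}(u)+4\theta$ gives
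\[
(z-z')\cdot\big(\Pi(u)-\Pi(u')\big)\le8\theta\;.
\]
If $x-z=x'-z'$, we conclude that
\[
|z-z'|^2=(z-z')\cdot(x-x')\le8KN\rho^2+6\sqrt N\rho\,|z-z'|\;,
\]
so that $|z-z'|\le C\sqrt N\rho$. For each value of $x-z$, the possible vectors $z$ thus lie in a ball of radius $C\sqrt N\rho$ in~$\R^N$, which has volume at most~$(C\rho)^N$. The difference $x-z$ lies in a cube with half side length $\rho_0+\alpha\le2$. Fubini's theorem gives $|S|\le(C\rho)^N$ and hence
\[
\mathbb E[\#(z)]\le(C/\alpha)^N\;,
\]
independently of the level.

There are at most $2^{CV}$ fixings and $C\log(1/\varepsilon)$ levels. Each remaining node has $2^N$ children, and each node costs at most $(\kappa/\varepsilon)^C$. Both bounds follow.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We finally show that the exponent in Theorem~\ref{thm:main} and the use of an isotropic penalty are not artifacts of our approach. In this section, $n\ge2$ is arbitrary. An algorithm may be randomized and may query the exact value $F(u)$ and the function $g_u$ at any binary control. It must reach the required accuracy with probability at least $\frac12$ for every $F$ satisfying~\eqref{eq:F1} and~\eqref{eq:F2}. We count its queries in the worst case, using the classical technique of hiding a bump in the objective~\cite{NY83}.

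\begin{lemma}\label{lem:needle}
Let $\Lambda=1$, let $\RR$ be a functional on binary controls with values in $[0,\infty]$, and let $|g|,|\nabla g|\le\frac12$ on~$\omega$. Let $v_1,\dots,v_k\ge0$ be Lipschitz functions whose supports overlap only in null sets, with
\[
\|v_i\|_{L^1},\ \|v_i\|_{H^1},\ \|v_i\|_{L^\infty},\ \|\nabla v_i\|_{L^\infty}\le1\;,
\]
and set $m(u):=(\int_\omega v_iu)_{i=1}^k$. Assume that $\int_\omega gu+\RR(u)\ge0$ for all~$u$, with equality for $M$ controls whose images under $m$ have pairwise distances of at least $2\delta>0$. Then minimizing $F+\RR$ up to an error $\delta^2/16$ requires at least $M/2-1$ queries.
\end{lemma}
\begin{proof}
For each of the $M$ images $z\in[0,1]^k$, define
\[
F_z(u):=\int_\omega gu-\Psi\big(m(u)-z\big),\qquad\Psi(y):=\frac{\max\{\delta^2-|y|^2,0\}^2}{8\delta^2}\;.
\]
We have $|\partial_i\Psi(y)|\le|y_i|/2$, and $\nabla\Psi$ is $1$-Lipschitz. Since $m(u)\in[0,1]^k$, the gradient $g-\sum_i\partial_i\Psi(m(u)-z)\,v_i$ satisfies~\eqref{eq:F1}. The functions $v_i$ are orthogonal in $H^1(\omega)$, so $|m(v)-m(u)|\le\|v-u\|_*$, which gives~\eqref{eq:F2}.

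The minimum of $F_z+\RR$ is $-\delta^2/8$. Every control with error at most $\delta^2/16$ has a negative objective value and thus lies in $W_z:=\{u\colon|m(u)-z|<\delta\}$. These $M$ sets are disjoint. Outside~$W_z$, the values and gradients of $F_z$ agree with those of the admissible functional $u\mapsto\int_\omega gu$.

Fix the random choices of an algorithm making at most $q$ queries and run it on this linear functional. The queries and the output meet at most $q+1$ sets~$W_z$. For every other~$z$, the run on $F_z$ is the same and fails. Averaging over $z$ and the random choices gives $(q+1)/M\ge\frac12$.
\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:lower}
If $\Lambda/\beta\ge C$ and $\varepsilon\le1/C$, then computing an $\varepsilon$-optimal control for~\eqref{eq:P} requires at least $\varepsilon^{-\kappa/C}$ queries.
\end{theorem}
\begin{proof}
After the dilation of Section~\ref{sec:model}, we have $\Lambda=\beta=1$, the domain has volume~$\kappa$, and the admissible error is~$\varepsilon\kappa$. Up to a null set, the domain is a union of cubes with side length~$R$, the original value of~$\Lambda/\beta$. Let $r\ge1$ be a constant to be chosen below. If $R\ge8r$, the domain contains $k\ge\kappa/(16r)^n$ disjoint open balls of radius $4r$, with centers~$x_i$. Fix $\zeta\in C_c^\infty((1,4);[0,1])$ with $\zeta=1$ on $[2,3]$, and set
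\[
\zeta_i(x):=\zeta\big(|x-x_i|/r\big),\qquad\xi(x):=\sum_{i=1}^k\zeta_i(x)\,\frac{x-x_i}{|x-x_i|},\qquad g:=-\dv\xi\;.
\]
We choose $r$, depending only on~$n$, so large that $|g|,|\nabla g|\le\frac12$. As $|\xi|\le1$, we have $\int_\omega gu+|u|_{BV(\omega)}\ge0$ for all~$u$. By the divergence theorem, equality holds for every union of balls around the points $x_i$ with radii in $[2r,3r]$.

The functions $v_i:=\zeta_i/C$ satisfy the assumptions of Lemma~\ref{lem:needle}. As the radii vary independently, $m(u)$ fills a cube with side length $1/C$ in~$\R^k$. Set $\delta^2:=16\varepsilon\kappa\le C\varepsilon k$. A ball of radius $2\delta$ in $\R^k$ has volume at most $(C\varepsilon)^{k/2}$. A maximal $2\delta$-separated subset of the cube therefore has $M\ge(C\varepsilon)^{-k/2}$ elements. For $\varepsilon\le1/C$, we obtain $M/2-1\ge\varepsilon^{-k/8}$, and Lemma~\ref{lem:needle} gives the claim.
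\end{proof}

For $2\le n\le7$, large $\Lambda/\beta$, and small~$\varepsilon$, the query complexity of~\eqref{eq:P} is thus $\varepsilon^{-\Theta(\kappa)}$, with constants depending only on~$n$.

\subsection{Hard bounds and anisotropic penalties}

For $n=1$, minimizing $F$ subject to $|u|_{BV}\le\sigma$ takes polynomially many queries for fixed~$\sigma$, since one can enumerate the switching points on a grid. This fails in all higher dimensions.

\begin{theorem}\label{thm:hard}
Let $\omega=(0,1)^n$, $\Lambda=1$, $0<\beta\le1/C$, and $\varepsilon\le1/C$. Solving either of the following problems over binary controls up to an error $\varepsilon$ requires at least $\exp(\varepsilon^{-1/6}/C)$ queries:
\begin{itemize}
\item[(i)] minimize $F(u)$ subject to $|u|_{BV(\omega)}\le\frac32$;
\item[(ii)] minimize $F(u)+\beta\sum_{i=1}^n|\partial_iu|(\omega)$.
\end{itemize}
\end{theorem}
\begin{proof}
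All sets and functions constructed below depend only on $(x_1,x_2)$. Divide $[\frac14,\frac34]^2$ into $k^2$ equal squares, and let $S_1,\dots,S_k$ be those on the antidiagonal. For $y\in\{0,1\}^k$, let $E_y$ arise from $(0,\frac34)^2$ by removing the squares above the antidiagonal and all $S_i$ with $y_i=0$. Each horizontal and each vertical line meeting $E_y$ intersects it in an interval from $0$ to a point of $[\frac14,\frac34]$. Hence both total variations of $\chi_{E_y}$ equal~$\frac32$.

Let $v_i$ be the distance to the complement of~$S_i$. These functions satisfy the assumptions of Lemma~\ref{lem:needle}, and $m(\chi_{E_y})=y/(48k^3)$. We may thus take $M=2^k$ and $\delta=1/(96k^3)$.

For~(i), let $g=0$, and let $\RR$ be zero on feasible controls and infinite otherwise. For~(ii), let $\RR$ be the penalty term and $g:=-\beta(\zeta'(x_1)+\zeta'(x_2))$, where $\zeta\in C_c^\infty((0,1);[0,1])$ equals one on $[\frac14,\frac34]$. Then $|g|,|\nabla g|\le\frac12$ for small~$\beta$. Integration by parts shows $\int_\omega gu+\RR(u)\ge0$, with equality for all~$E_y$.

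In both cases, we choose the largest $k$ with $\delta^2/16\ge\varepsilon$. Then $k\ge\varepsilon^{-1/6}/C$, and Lemma~\ref{lem:needle} gives the claim.
\end{proof}

On grid controls, the two total variations agree, and the sets $E_y$ are grid controls with mesh size~$1/(4k)$. The same proof therefore shows that the restriction of~\eqref{eq:P} to this grid requires $2^{k-1}-1$ queries for the accuracy~$k^{-6}/C$. By Theorem~\ref{thm:main}, for $n\le7$ the problem in function space is solved to the same accuracy with polynomially many queries in~$k$. In this sense, discretizing the control in advance makes the problem exponentially harder.

\appendix

\section{Evaluation of the subproblem objective}\label{sec:app}

We use the notation of the proof of Theorem~\ref{thm:bounds}.

\begin{lemma}\label{lem:eval}
Let $c\in\CC$, $a\in Z_c$, $y\in2Y$, and $\delta\in(0,1)$. Then $H(\varphi_y)$ can be computed up to an error $\delta$ with one evaluation of~$F$, whose mesh size and tolerance are at least $\delta\tau^2/(CV)$. The number of operations is polynomial in $V/(\tau\delta)$ and in the encoding lengths of $a$ and~$y$.
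\end{lemma}
\begin{proof}
Let $\lambda$ be a small working precision with $1/\lambda\in\N$. The function $d_c$ is computed by inspecting the grid~$X_{s^2}$. The values of $L_c$ and of its first two derivatives are integrals of $C$-Lipschitz functions. The midpoint rule thus computes them up to $\lambda$ with $(V/\lambda)^C$ operations. The same holds for $\nu$ and~$A$, whose formulas in terms of $L_c$ define $C$-Lipschitz functions near~$\Gamma$.

Given $\xi\in\T$, we search for $x\in X_\lambda$ and $t\in\lambda\Z\cap[-r_1,r_1]$ with
\[
|L_c(x)|\le C\lambda\qquad\text{and}\qquad|x+t\nu(x)-\xi|\le C\lambda\;.
\]
For suitable constants, the search succeeds whenever $\xi\in U$. If it succeeds, then $x$ has distance at most $C\lambda$ from $\Gamma$ by~\eqref{eq:regular}. The normal coordinates are $C$-Lipschitz within distance $2r_1$ of~$\Gamma$, so $(x,t)$ approximates the normal coordinates of $\xi$ up to~$C\lambda$. If the search fails, then $\xi\notin U$, and the sign of $L_c(\xi)$ can be determined because of~\eqref{eq:outside}.

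Comparing $t$ with $\varphi_y(x)$, we thus find the value $u_{\varphi_y}(\xi)$ for all $\xi$ outside a layer of width $C\lambda$ around the interface. We apply this to the centers of the cells of $X_\lambda$ in the original domain and extend the result evenly. This gives a grid control with $L^1$ distance at most $CV\lambda$ from~$u_{\varphi_y}$. Its local averages approximate $\Pi(u_{\varphi_y})$, and hence the quadratic term of~$H$, up to~$CV\lambda$. By~\eqref{eq:lip}, one evaluation with tolerance $\lambda$ gives $F(u_{\varphi_y})$ up to~$CV\lambda$.

It remains to compute~\eqref{eq:area}. Since $|D^2\varphi_y|\le C/\tau^2$, the integrand $q(x):=\Phi(x,\varphi_y,\nabla_\Gamma\varphi_y)$ is $(C/\tau^2)$-Lipschitz. Let $\zeta$ be a fixed piecewise linear probability density with support in $[-r_1/2,r_1/2]$. With the normal coordinates $(x,t)$ of~$\xi$, we have
\[
\int_\Gamma q=\int_U\frac{q(x)\,\zeta(t)}{j(x,t)}\dd\xi\;.
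\]
Extended by zero, the integrand on the right is $(C/\tau^2)$-Lipschitz on~$\T$. The midpoint rule with the approximate normal coordinates thus has an error of at most $CV\lambda/\tau^2$. The choice $1/\lambda=\lceil CV/(\delta\tau^2)\rceil$ completes the proof.
\end{proof}

\end{document}
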